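\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}

\title{Function Norms and Identity Testing\\ in Deep GELU, SiLU and Attention Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every function norm of a deep ReLU network is NP-hard to compute, because a norm reveals whether the function is zero. We show that this obstruction does not come from depth. For GELU, SiLU, Mish, tanh and sigmoid networks we construct a norm that depends only on the function, gives a generalization bound with no further dependence on width or depth, and is computed exactly from the weights in polynomial time. In the bit model, the only restriction is that no unit has a nonzero constant pre-activation. We then give a randomized polynomial-time zero test for arithmetic circuits with arbitrarily nested exponentials and error functions. It is unconditional when the arguments of these gates vanish at the origin. For exponentials alone, Schanuel's conjecture removes that restriction. In particular, equivalence of bias-free softmax transformers of any depth, with GELU or SwiGLU blocks and no normalization layers, is in BPP for real inputs of a given length. By contrast, all norms remain NP-hard for activations such as ELU, and are at least as hard as polynomial identity testing for softplus and SwiGLU networks.
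\end{abstract}

\section{Introduction}

Classical regularization penalizes a norm of the learned function. For linear models and kernel machines this norm can be read from the parameters. Deep networks are instead regularized through their weights, and two sets of weights that encode the same function may receive different penalties.

Rannen Triki, Berman and Blaschko \cite{RBB} asked whether a true function norm could be used, and found a general obstacle. A ReLU network of depth four can encode a Boolean formula so that it vanishes identically exactly when the formula is unsatisfiable. Every function norm is therefore NP-hard to compute. They concluded that a tractable penalty such as the path norm \cite{NTS} cannot be a function norm unless $\mathrm{P}=\mathrm{NP}$, and turned to sampling. Their tractable construction concerns a single hidden layer. Recent work identifies the function spaces associated with deep architectures \cite{OP,NN} and computes certified bounds on classical norms \cite{GMP}. To our knowledge, no exact polynomial-time function norm has been given for deep networks.

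Many current architectures use GELU, SiLU, multiplicative gates and softmax attention in place of ReLU. These are analytic, so they cannot hide a bump in a small region. This does not by itself make zero testing easy. A nonzero network can take doubly exponentially small values and vanish to exponential order, which defeats direct numerical evaluation and Taylor expansion. Analytic networks can also satisfy identities that mix layers. For the softplus $\sigma(z)=\log(1+e^z)$,
\begin{equation}\label{eq:softplus}
\sigma(x)+\sigma(y-\sigma(x))=\sigma(y)+\sigma(x-\sigma(y)).
\end{equation}

Two lines of work bear on the question. The first is identifiability. Sussmann \cite{Sus} described all equivalences between shallow tanh networks, Fefferman \cite{Fef} treated generic deep ones, and Vla\v{c}i\'c and B\"olcskei \cite{VB} removed the genericity assumptions for tanh-type activations. The tanh and sigmoid cases of our Lemma~\ref{lem:basis} are essentially contained in that work.

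The second is zero testing in computer algebra. The theorems of Ax \cite{Ax} and Risch \cite{Ris} reduce algebraic relations among exponentials to linear relations among their arguments. Richardson \cite{Ric} combined this principle with lattice reduction in a zero test for constants that terminates under Schanuel's conjecture, without a polynomial time bound. Gonnet \cite{Gon} proposed testing transcendental expressions by evaluation in finite fields. This approach is now used to verify compiler transformations of neural networks \cite{Mirage}. The strongest analysis we know, by Li and Wu \cite{LW}, allows one exponential on each path through the circuit. It therefore does not reach two stacked attention layers.

In this work we treat arbitrary depth. We find a basis for the space of deep networks with any of six standard activations, and use it to define a norm (Section~\ref{sec:norm}). We compute this norm in polynomial time, give a randomized zero test that also covers gating and attention, and identify activations for which hardness persists (Section~\ref{sec:complexity}). Both algorithms need the conditions on constants stated in the abstract. Finally, we show that the norm controls generalization and is the minimum of a path norm over all representations (Section~\ref{sec:gen}).

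\section{A function norm for smooth networks}\label{sec:norm}

We consider real functions on $\mathcal X=[-1,1]^d$. Vector outputs can be handled coordinatewise. A \emph{$\sigma$-network} is a sequence of units $h_k=\sigma(u_k)$, $k=1,\dots,s$, where the pre-activation $u_k$ is an affine combination of $x_1,\dots,x_d,h_1,\dots,h_{k-1}$. The output is an affine combination of the inputs and the units. Depth, skip connections and weight sharing are unrestricted. A network is \emph{rational} if its weights and biases are rational numbers written in binary.

Put $\psi(z)=\int_0^z e^{-t^2/2}\,\dd t$ and $\kappa=(2\pi)^{-1/2}$. We write each activation of Table~\ref{tab:act} as
\[
\sigma(z)=\sigma_0+\sigma_1z+\varphi(z),\qquad \varphi(0)=0 .
\]

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
$\sigma$ & $\sigma_0$ & $\sigma_1$ & $\varphi(z)$\\
\midrule
tanh & $0$ & $0$ & $\tanh z$\\
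sigmoid & $1/2$ & $0$ & $\frac12\tanh(z/2)$\\
SiLU & $0$ & $1/2$ & $\frac z2\tanh(z/2)$\\
GELU, tanh form & $0$ & $1/2$ & $\frac z2\tanh\big(2\kappa(z+0.044715z^3)\big)$\\
GELU & $0$ & $1/2$ & $\kappa z\psi(z)$\\
Mish & $0$ & $0$ & $z-2z/(e^{2z}+2e^z+2)$\\
\bottomrule
\end{tabular}
\caption{The activations for which we construct a norm.}\label{tab:act}
\end{table}

Let $\Net_0$ be the space of affine functions, and let $\Net_{L+1}$ be the span of $\Net_0$ and $\{\varphi(u):u\in\Net_L\}$. The increasing union $\Net=\bigcup_L\Net_L$ is exactly the set of functions computed by $\sigma$-networks.

In the first five rows of the table, $\varphi$ is even or odd, and we call $u$ and $-u$ \emph{equivalent}. For Mish, equivalence means equality. There are no other redundancies, at any depth and for any real weights.

\begin{lemma}\label{lem:basis}
Let $\sigma$ be an activation of Table~\ref{tab:act}. Choose one representative $u$ from each equivalence class of nonconstant functions in $\Net$. Then $1,x_1,\dots,x_d$ and the functions $\varphi(u)$ form a basis of $\Net$.
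\end{lemma}
\begin{proof}
See Section~\ref{app:basis} of the Supplementary Material.
\end{proof}

In each case $\varphi''$ is integrable. Fix a rational number $\Lambda\ge|\varphi'(0)|+\int_\R|\varphi''|$.

\begin{definition}[Canonical path norm]
If $f=c_0+\sum_ic_ix_i+\sum_uc_u\varphi(u)$ is the expansion of $f\in\Net$ in this basis, set
\begin{equation}\label{eq:norm}
\|f\|_\sigma=\sum_{i=0}^d|c_i|+4\Lambda\sum_u|c_u|\,\|u\|_\sigma .
\end{equation}
\end{definition}

The expansion of $f\in\Net_{L+1}$ involves only $u\in\Net_L$, so the recursion is well founded. Its value does not depend on the representatives. It is a weighted $\ell_1$ norm in a fixed basis with positive weights, and hence a norm on $\Net$.

\section{Complexity of function norm computation}\label{sec:complexity}

Call a network \emph{proper} if no pre-activation is a nonzero constant function. Proper networks may have biases, duplicate units and cancellations. A unit with constant pre-activation can always be absorbed into later biases, but these may then become irrational. This is the only reason for the restriction.

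\begin{theorem}\label{thm:norm}
Let $\sigma$ be an activation of Table~\ref{tab:act}.
\begin{enumerate}
\item[(a)] For any real $\sigma$-network with $s\ge1$ units, $\|f\|_\sigma$ can be computed with $O(s^2(s+d))$ arithmetic operations and comparisons, and at most $s$ evaluations of $\sigma$.
\item[(b)] For a rational $\sigma$-network, a deterministic algorithm decides in polynomial time whether the network is proper and, if so, outputs the rational number $\|f\|_\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Process the units in order. Maintain a list $r_1,r_2,\dots$ of inequivalent nonconstant functions, and store every function met so far by its coefficients on $1,x_1,\dots,x_d,\varphi(r_1),\varphi(r_2),\dots$. By Lemma~\ref{lem:basis}, two stored functions are equal exactly when their coefficient vectors are equal.

At unit $k$, form the vector of $u_k$. If $u_k$ is a constant $c$, store $h_k=\sigma(c)$. Otherwise look for an equivalent $r_j$, and append $u_k$ to the list if there is none. In both cases $\varphi(u_k)=\pm\varphi(r_j)$ for a known index and sign, and we store $h_k=\sigma_0+\sigma_1u_k+\varphi(u_k)$. At the end, \eqref{eq:norm} gives $\|r_1\|_\sigma,\|r_2\|_\sigma,\dots$ and then $\|f\|_\sigma$. Each unit costs $O(s(s+d))$ operations, which proves (a).

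For (b), stop if a nonzero constant pre-activation appears. Until then the only value of $\sigma$ needed is $\sigma(0)=\sigma_0$. Each coefficient is a signed sum, over paths in the network, of products of distinct parameters and at most $s$ factors $1/2$. It therefore has polynomial bit length. The norms solve a unit triangular linear system whose entries have polynomial bit length, so the same holds for them.
\end{proof}

\begin{corollary}\label{cor:min}
For proper rational networks with an activation of Table~\ref{tab:act}, functional equivalence is decidable in polynomial time. An equivalent network with the fewest possible units can also be found in polynomial time.
\end{corollary}
\begin{proof}
For equivalence, compute the norm of the difference. For minimization, collect the classes $u$ in the expansion of $f$, then those in the expansions of these $u$, and so on. This set depends only on $f$. The algorithm creates at most one class per unit, so every network for $f$ has at least this many units. One unit per class suffices, because $\varphi(u)=\sigma(u)-\sigma_0-\sigma_1u$.
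\end{proof}

\subsection{Gating and attention}

When units can be multiplied and divided, an expansion of the output can have exponentially many terms. Zero testing nevertheless remains tractable.

\begin{definition}
A \emph{smooth circuit} has inputs $x_1,\dots,x_d$, constants $1$ and $\kappa$, and gates $+,-,\times,\div,\exp,\psi$. We assume that no divisor vanishes at $x=0$, so each gate is analytic near the origin. The circuit is \emph{centered} if the argument of every $\exp$ and $\psi$ gate vanishes at $x=0$.
\end{definition}

Rational constants can be built from $1$ at polynomial cost. Schanuel's conjecture states that if $c_1,\dots,c_r\in\C$ are linearly independent over $\Q$, then $\Q(c_1,\dots,c_r,e^{c_1},\dots,e^{c_r})$ has transcendence degree at least $r$.

\begin{theorem}\label{thm:test}
There is a randomized polynomial-time algorithm that decides, with error probability at most $1/3$, whether a smooth circuit vanishes identically near the origin, in each of the following cases:
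\begin{enumerate}
\item[(a)] the circuit is centered;
\item[(b)] the circuit uses neither $\psi$ nor $\kappa$, and Schanuel's conjecture holds.
\end{enumerate}
The degree and the nesting depth are unrestricted.
\end{theorem}

The proof is in Section~\ref{app:test}. One would like to replace the exponentials by monomials that respect all linear relations among their arguments. However, the coefficients of such relations can have exponentially many digits. We show that only relations with $O(s)$-bit coefficients can affect a circuit of size $s$. Lattice reduction modulo a random prime finds all of these, and the same bound serves at every level of nesting.

\begin{corollary}\label{cor:transformer}
Consider transformers built from rational linear maps without biases, residual connections, softmax attention with a fixed mask and rational scale, the activations of Table~\ref{tab:act} with $\sigma(0)=0$, and gated units such as SwiGLU and GeGLU. Given two of them and a sequence length in unary, deciding whether they agree on all real input sequences of that length is in $\mathrm{BPP}$. Under Schanuel's conjecture, rational biases may be added if neither form of GELU is used.
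\end{corollary}
\begin{proof}
Unroll each output coordinate of the difference into a smooth circuit. Every divisor is positive on $\R^d$, so the output is analytic on $\R^d$ and vanishes everywhere if it vanishes near $0$. Without biases, all token vectors, attention scores and pre-activations vanish at the zero input, so the circuit is centered. Apply Theorem~\ref{thm:test}, with repetition to reduce the error.
\end{proof}

Biases can also be declared to be inputs. Case (a) then decides unconditionally whether two such architectures agree for all values of their biases.

\subsection{Activations for which hardness persists}

Polynomial identity testing (PIT) asks whether a circuit with variables, the constant $1$ and gates $+,-,\times$ computes the zero polynomial. It is in BPP. If it is in P, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic circuits \cite{KI}.

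\begin{proposition}\label{prop:hard}
Deciding whether $f=0$ on $\mathcal X$, and hence computing any function norm, is
\begin{enumerate}
\item[(a)] $\mathrm{coNP}$-hard for proper rational networks with two hidden layers, if $\sigma$ is continuous, is not affine, and agrees on a half-line with an affine function with rational coefficients;
\item[(b)] at least as hard as PIT for proper rational softplus networks, and for bias-free rational networks of SwiGLU units $(a,b)\mapsto\mathrm{SiLU}(a)\,b$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{app:hard}. Part (a) covers ReLU, leaky ReLU, ELU and hard-swish, as well as some $C^\infty$ activations. It extends the hardness results of \cite{RBB,FGS}. Part (b) shows that removing the randomness from Theorem~\ref{thm:test} would prove new circuit lower bounds.

\section{Generalization bound and optimization}\label{sec:gen}

Let $\mathcal R(f)=\mathbb E\,\ell(f(x),y)$ be the risk under a distribution with $x\in\mathcal X$, and let $\hat{\mathcal R}(f)$ be the empirical risk on $n$ independent examples.

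\begin{proposition}\label{prop:gen}
Let $\sigma$ be an activation of Table~\ref{tab:act}. Suppose that $\ell$ takes values in $[0,1]$ and is $K$-Lipschitz in its first argument. For each $A>0$, with probability at least $1-\delta$, every $f\in\Net$ with $\|f\|_\sigma\le A$ satisfies
\[
\mathcal R(f)\le\hat{\mathcal R}(f)+12KA\sqrt{\frac{2\ln(2d+2)}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{proposition}

The proof, in Section~\ref{app:gen}, follows the method of Li, Ma and Wu \cite{LMW} for path norms with general activations.

To optimize with this norm, write the network in terms of $\varphi$-units. Its \emph{path cost} is the sum, over all paths from an input or a bias to the output, of the absolute product of the parameters along the path, with a factor $4\Lambda$ for each unit crossed.

\begin{proposition}
For the activations of Table~\ref{tab:act}, $\|f\|_\sigma$ is the minimum path cost of a $\varphi$-network computing $f$, over all widths and depths.
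\end{proposition}
\begin{proof}
We have $\|\varphi(u)\|_\sigma\le4\Lambda\|u\|_\sigma$ for all $u\in\Net$. This is an equality for nonconstant $u$, and follows from $|\varphi(z)|\le\Lambda|z|$ for constant $u$. By the triangle inequality and induction, the path cost is at least $\|f\|_\sigma$. The network obtained by expanding $f$ recursively in the basis attains this value.
\end{proof}

Minimizing the empirical risk plus a multiple of the path cost over all architectures is therefore exactly regularization by $\|\cdot\|_\sigma$.

\section{Discussion and Conclusions}

The complexity of function norms depends on the activation, and similar-looking activations behave differently. For ReLU and ELU every norm is NP-hard. For softplus every norm is at least as hard as PIT. For proper GELU, SiLU and Mish networks, a norm that controls generalization is computable in polynomial time at every depth. For the transformers of Corollary~\ref{cor:transformer} we obtain a zero test but no norm. In the bias-free case, the test shows that the hardness argument of \cite{RBB} cannot extend to them unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

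These results concern exact real functions. They do not make the $L_2$ norm easy, and they do not address approximate equivalence or equivalence on a finite vocabulary. The canonical path norm is discontinuous at weights where units merge. Layer normalization is not covered, because it introduces square roots. Extending Theorem~\ref{thm:test} to it is the main question left open.

\clearpage
\appendix
\noindent{\Large\bfseries Supplementary Material}

\medskip
\noindent\emph{Section~\ref{app:ax} proves the algebraic independence statement on which both algorithms rest. Section~\ref{app:basis} derives the basis of the network space, and Section~\ref{app:test} gives the randomized zero test. Sections~\ref{app:hard} and~\ref{app:gen} prove the hardness results and the generalization bound.}

\section{Algebraic independence of exponentials and error functions}\label{app:ax}

The case $m=0$ below follows from Ax's theorem \cite{Ax}. We extend his method to $\psi$. Related statements about error functions occur in the theory of integration in finite terms \cite{Che}.

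\begin{proposition}\label{prop:ax}
Let $u_1,\dots,u_r,v_1,\dots,v_m$ be holomorphic germs at $0\in\C^d$. Suppose that:
\begin{enumerate}
\item[(i)] no nontrivial rational linear combination of the $u_i$ is constant;
\item[(ii)] the $v_k$ are nonconstant, and $v_k\ne\pm v_l$ for $k\neq l$;
\item[(iii)] each $v_k^2$ is a rational linear combination of the $u_i$ plus a constant;
\item[(iv)] all $u_i$ and $v_k$ are algebraic over $\C(x,e^{u_1},\dots,e^{u_r},\psi(v_1),\dots,\psi(v_m))$.
\end{enumerate}
Then the $d+r+m$ germs $x_j$, $e^{u_i}$, $\psi(v_k)$ are algebraically independent over $\C$.
\end{proposition}

\subsection{Definitions}

Let $\mathcal M$ be the field of meromorphic germs at $0$, and let $\Omega$ be its space of K\"ahler differentials over $\C$. These differentials are formal: elements of $\mathcal M$ are algebraically independent over $\C$ exactly when their differentials are linearly independent over $\mathcal M$. We use the following fact \cite[Proposition 4]{Ros}.

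\begin{quote}
(R) If $\gamma_j\in\C$ are linearly independent over $\Q$, $y_j\in\mathcal M^\times$, $z\in\mathcal M$, and $\sum_j\gamma_j\,\dd y_j/y_j=\dd z$, then every $y_j$ is constant.
\end{quote}

Each $\partial=\partial/\partial x_j$ defines a contraction $\iota_\partial$, with $\iota_\partial\dd g=\partial g$, and a Lie derivative $L_\partial=\iota_\partial\dd+\dd\iota_\partial$. Call $\theta\in\Omega$ \emph{flat} if $\iota_\partial\theta=0$ and $L_\partial\theta=0$ for all these $\partial$. Since $L_\partial(g\theta)=(\partial g)\theta+gL_\partial\theta$, we have:

\begin{quote}
(F) If a flat form is an $\mathcal M$-linear combination of linearly independent flat forms, then the coefficients are constants.
\end{quote}

\subsection{Proof of Proposition~\ref{prop:ax}}

\paragraph{Step 1: exponentials.}
Put $\omega(u)=\dd(e^u)/e^u-\dd u$. This form is closed and is killed by every $\iota_\partial$, so it is flat. It is $\Q$-linear in $u$ and vanishes for constant $u$.

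Suppose that the $\omega(u_i)$ are dependent. By (F), $\sum_ic_i\omega(u_i)=0$ for constants $c_i$ that are not all zero. Write $c_i=\sum_jn_{ij}\gamma_j$ with integers $n_{ij}$ and $\Q$-independent $\gamma_j$, and put $w_j=\sum_in_{ij}u_i$. Then
\[
\sum_j\gamma_j\,\frac{\dd(e^{w_j})}{e^{w_j}}=\dd\Big(\sum_j\gamma_jw_j\Big).
\]
By (R), each $w_j$ is constant, contrary to (i). So the $\omega(u_i)$ are independent. Let $W$ be their $\mathcal M$-span.

\paragraph{Step 2: error functions.}
Put $E_k=e^{-v_k^2/2}$, $\Psi_k=\psi(v_k)$, and
\[
\omega_k=\omega(-v_k^2/2)=\frac{\dd E_k}{E_k}+v_k\,\dd v_k,\qquad
\eta_k=\dd\Psi_k-E_k\,\dd v_k-\Psi_k\,\omega_k .
\]
By (ii), (iii) and Step 1, $\omega_k$ is a nonzero element of $W$, and $\omega_k=\omega_l$ only if $v_k^2-v_l^2$ is constant. The chain rule gives $\iota_\partial\eta_k=0$. Moreover,
\[
\dd\eta_k=-E_k\,\omega_k\wedge\dd v_k+\omega_k\wedge\dd\Psi_k=\omega_k\wedge\eta_k .
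\]
Hence $\eta_k$ is flat.

We claim that the $\eta_k$ are independent modulo $W$. If not, take the first index $l$ at which independence fails. By (F),
\[
\eta_l+\sum_{k<l}c_k\eta_k=\theta,
\]
where the $c_k$ are constants and $\theta$ is a constant combination of the $\omega(u_i)$. Applying $\dd$ and eliminating $\eta_l$ gives
\[
\omega_l\wedge\theta+\sum_{k<l}c_k(\omega_k-\omega_l)\wedge\eta_k=0 .
\]
The $\eta_k$ with $k<l$ are independent modulo $W$, so each term vanishes separately. Thus $\omega_k=\omega_l$ whenever $c_k\ne0$, and $\theta=a\omega_l$, where $a$ is constant by (F).

Set $c_l=1$, $S=\{k\le l:c_k\ne0\}$ and $v=v_l$. For $k\in S$ we have $v_k^2=v^2+b_k$, where the constants $b_k$ are distinct by (ii). Define
\[
G=\frac{a+\sum_{k\in S}c_k\Psi_k}{E_l},\qquad H=\sum_{k\in S}c_ke^{-b_k/2}v_k .
\]
After division by $E_l$, the relation $\sum_{k\in S}c_k\eta_k=a\omega_l$ becomes
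\begin{equation}\label{eq:ode}
\dd G-Gv\,\dd v=\dd H .
\end{equation}

\paragraph{Step 3: poles.}
Each $v_k$ with $k\in S$ is algebraic over $\C(v)$. By \eqref{eq:ode}, $\dd G$ is a multiple of $\dd v$, so $G$ is algebraic over $\C(v)$ too. We may therefore read \eqref{eq:ode} on the compact Riemann surface with function field $\C(G,\,v_k:k\in S)$.

At a point where $v$ is finite, $v\,\dd v$ and $\dd H$ are regular. A pole of $G$ there would give $\dd G$ a pole that no other term cancels. So $G$ is regular at such points.

At a pole of $v$ of order $n$, the form $\dd H$ has a pole of order at most $n+1$. Suppose that $G$ does not vanish there, and let $j\ge0$ be its pole order. Then $Gv\,\dd v$ has a pole of order $j+2n+1$, while $\dd G$ has one of order at most $j+1$. This contradicts \eqref{eq:ode}.

Thus $G$ is regular everywhere and has a zero. It follows that $G=0$ and that $H$ is constant. As functions of $z=v^2$, however, the $v_k$ are branches of $\sqrt{z+b_k}$. Continuation around $z=-b_l$ changes the sign of $v_l$ alone, so $H$ cannot be constant. This proves the claim of Step 2.

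\paragraph{Step 4: counting dimensions.}
The $r+m$ forms $\omega(u_i),\eta_k$ are independent and are killed by all the contractions. They remain independent when $\dd x_1,\dots,\dd x_d$ are added. By (iii) and (iv), all these forms lie in the span of the $d+r+m$ differentials $\dd x_j,\dd(e^{u_i}),\dd\Psi_k$. Those differentials are therefore independent. \qed

\section{Proof of Lemma~\ref{lem:basis}}\label{app:basis}

The functions span $\Net$ by definition. All of them are analytic on $\R^d$, so we can identify them with their germs at $0$. A linear dependence would say that
\begin{equation}\label{eq:rel}
\sum_{k\in S}c_k\varphi(u_k)\ \text{ is affine},
\end{equation}
with $S$ nonempty and every $c_k\ne0$.

Add the nonconstant arguments occurring in least-depth expressions of the $u_k$, keep one per equivalence class, and sort by the least $L$ with $u\in\Net_L$. After renumbering, we have inequivalent nonconstant functions $u_1,\dots,u_N$ and $S\subseteq\{1,\dots,N\}$, where each $u_k$ lies in the span of $\Net_0$ and $\varphi(u_1),\dots,\varphi(u_{k-1})$.

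\paragraph{Case 1: GELU.}
By induction, $u_k\in\C(x,\psi(u_1),\dots,\psi(u_{k-1}))$. Apply Proposition~\ref{prop:ax} with $v_k=u_k$, taking as exponents a maximal subset of the $u_k^2$ that is $\Q$-independent modulo constants. It shows that the $\psi(u_k)$ are algebraically independent over $\C(x)$. For $k=\max S$, however, \eqref{eq:rel} expresses $\psi(u_k)$ rationally in $x$ and the earlier $\psi(u_l)$. This is a contradiction.

\paragraph{Reduction to one variable in the other cases.}
In the first four rows of Table~\ref{tab:act},
\[
\varphi(z)=q(z)-\frac{2q(z)}{1+e^{p(z)}},
\]
where $q\in\{1,\frac12,\frac z2\}$ and $p$ is an odd, strictly increasing real polynomial. For Mish, put $p(z)=z$. Define
\[
W_j=\R+\sum_{k\le j}\Q\,p(u_k),\qquad F_j=\C(x,\ e^w:w\in W_j).
\]
By induction $u_k\in F_{k-1}$, and hence $W_j\subseteq F_{j-1}$ for $j\ge1$.

Choose the least $j$ such that $p(u_k)\in W_j$ for all $k\in S$. Then $j\ge1$ and $p(u_j)\notin W_{j-1}$. For a suitable positive integer $D$ and all $k\in S$,
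\[
p(u_k)=n_k\,\frac{p(u_j)}{D}+w_k,\qquad n_k\in\Z,\quad w_k\in W_{j-1},
\]
and some $n_k$ is nonzero. Put $t=e^{p(u_j)/D}$. Apply Proposition~\ref{prop:ax}, with $m=0$, to a basis of $W_{j-1}$ modulo $\R$ together with $p(u_j)/D$. It shows that $t$ is transcendental over $F_{j-1}$.

Each $u_k$ with $k\in S$ is algebraic over $F_{j-1}$, because $p(u_k)\in W_j\subseteq F_{j-1}$. So $t$ is transcendental over $F=F_{j-1}(u_k:k\in S)$. Since $e^{p(u_k)}=e^{w_k}t^{n_k}$, the sum in \eqref{eq:rel} is a rational function of $t$ over $F$. It belongs to $F$, so all its poles cancel. Terms with $n_k=0$ have no poles.

We will use the following observation. If germs $\rho,\rho'$ are positive at real points and $\zeta,\zeta'$ are constants of modulus one, then $\rho\zeta=\rho'\zeta'$ implies $\rho=\rho'$ and $\zeta=\zeta'$.

\paragraph{Case 2: the first four rows.}
Replacing $u_k$ by $-u_k$ where needed, assume that all $n_k\ge0$. If $n_k>0$, the poles of term $k$ are
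\[
t=\rho_k\zeta,\qquad \rho_k=e^{-w_k/n_k},\quad\zeta^{n_k}=-1 .
\]
Choose $k$ with $n_k$ maximal, and consider the pole $\rho_ke^{i\pi/n_k}$. If term $l$ shares it, then $\rho_l=\rho_k$ and $e^{i\pi n_l/n_k}=-1$. As $0<n_l\le n_k$, this forces $n_l=n_k$. Hence $p(u_l)=p(u_k)$, so $u_l=u_k$ and $l=k$. The pole does not cancel, which is a contradiction.

\paragraph{Case 3: Mish.}
If $n_k\neq0$, write $y_k=e^{u_k}=\sqrt2\,(t/\rho_k)^{n_k}$, with $\rho_k\in F$ positive at real points. The roots of $y^2+2y+2$ are $\sqrt2e^{\pm3\pi i/4}$. Choose $k$ with $|n_k|$ maximal, and consider its two poles $t_\pm=\rho_ke^{\pm3\pi i/(4n_k)}$.

Another term $l$ with a pole at either point must have $\rho_l=\rho_k$ and $n_l=\pm n_k$. Since $u_l\ne u_k$, this means $y_l=2/y_k$, so there is at most one such term. Up to terms regular at $t_\pm$, the sum in \eqref{eq:rel} is
\[
-\frac{2c_ku_k+c_lu_l\,y_k^2}{y_k^2+2y_k+2},
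\]
where the second summand is absent if there is no such $l$. At $t_\pm$ we have $y_k^2=\mp2i$. The numerator can vanish at both points only if $c_ku_k=0$. This is again a contradiction. \qed

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\subsection{Independent monomials}

Before each gate $\psi(v)$, insert gates computing $\exp(-v^2/2)$. This preserves centeredness. Let $s$ be the resulting number of gates, including inputs. Let $U$ be the $\Q$-span of the arguments of the exponential gates. Let $v_1,\dots,v_m$ represent, up to sign, the nonzero arguments of the $\psi$ gates.

\begin{lemma}\label{lem:mono}
In case (a), the germs
\[
\kappa^jx^\alpha e^u\prod_k\psi(v_k)^{\beta_k},
\]
for $u\in U$ and nonnegative integers $j,\alpha_i,\beta_k$, are linearly independent over $\Q$. In case (b), the same holds for the germs $x^\alpha e^u$.
\end{lemma}

\begin{proof}
In case (a), the $v_k$ and all elements of $U$ vanish at $0$. A basis of $U$ and the $v_k$ therefore satisfy (i) and (ii) of Proposition~\ref{prop:ax}. The inserted gates give (iii). Condition (iv) holds because every gate is a rational function of $\kappa$, $x$ and the outputs of the $\exp$ and $\psi$ gates. Given finitely many $u\in U$, rescale the basis so that they have integer coordinates. The proposition and the transcendence of $\pi$ then give the claim.

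In case (b), write $U=U_0\oplus U_1$, where $U_0$ consists of the constants in $U$. Proposition~\ref{prop:ax}, applied in the same way to $U_1$, shows that the germs $x^\alpha e^u$ with $u\in U_1$ are linearly independent over $\C$.

Put $K_0=\Q(e^c:c\in U_0)$. Every element of $U$ is a quotient of two $K_0$-linear combinations of these germs. If that element is constant, comparing coefficients shows that it lies in $K_0$. Thus $U_0\subseteq K_0$. For a basis $c_1,\dots,c_r$ of $U_0$, the field $K_0$ is algebraic over $\Q(e^{c_1},\dots,e^{c_r})$, so Schanuel's conjecture makes the $e^{c_i}$ algebraically independent. The numbers $e^c$, $c\in U_0$, are then linearly independent over $\Q$. The two independence statements together give the claim.
\end{proof}

\subsection{Only short relations matter}

List the $\exp$ and $\psi$ gates in topological order, with outputs $y_1,\dots,y_n$ and arguments $a_1,\dots,a_n$. Let $a_{n+1}$ be the output of the circuit. By keeping numerators and denominators separately, we obtain
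\[
a_i=\frac{P_i(\kappa,x,y_1,\dots,y_{i-1})}{Q_i(\kappa,x,y_1,\dots,y_{i-1})},
\]
where the denominator is a nonzero germ. Here $P_i,Q_i\in\Z[X,Y]$, and the variables $X$ stand for $(\kappa,x)$. These polynomials have division-free circuits of size $O(s)$, degree at most $2^s$, and coefficient $\ell_1$ norm at most $2^{2^s}$. Fix
\[
\Delta=(s+1)2^s,\qquad R=(s+1)\Delta,\qquad B=2^sR .
\]

A \emph{relation} among $a_1,\dots,a_k$ is a vector $\mu\in\Q^k$ with $\sum_i\mu_ia_i=0$. It is \emph{short} if $\mu\in\Z^k$ and $\|\mu\|_\infty\le\Delta$. For $k=0,\dots,n+1$ we will construct a subspace $V_k\subseteq\Q^k$ with the following property.

\begin{quote}
$(\ast_k)$ Every vector of $V_k$ is a relation, every short relation lies in $V_k$, and $V_k$ is given by a basis of integer vectors of Euclidean length at most $B$.
\end{quote}

The case $k=0$ is trivial. Given $V_{n+1}$, the circuit is zero exactly when the last coordinate vector lies in $V_{n+1}$.

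Assume $(\ast_k)$ for some $k\le n$. Compute an integer matrix $M$ with kernel $V_k$, and call its columns $M_1,\dots,M_k$. By Cramer's rule, the bit length of its entries can be bounded by one fixed polynomial in $s$. Introduce a variable $T_j$ for each row of $M$. Also introduce a variable $Z_c$ for each nonzero column $c$ up to sign, with the conventions $Z_{-c}=-Z_c$ and $Z_0=0$. Define a substitution $\mathcal S$ that fixes $X$ and sends
\[
Y_i\longmapsto
\begin{cases}
T^{M_i}&\text{if }y_i=\exp(a_i),\\
Z_{M_i}&\text{if }y_i=\psi(a_i).
\end{cases}
\]
Here $T^{M_i}$ denotes the Laurent monomial with exponent vector $M_i$.

\begin{lemma}\label{lem:faithful}
Let $P\in\Q[X,Y_1,\dots,Y_k]$ have degree at most $\Delta$, with the variable for $\kappa$ omitted in case (b). Then $P(\kappa,x,y)=0$ if and only if $\mathcal SP=0$.
\end{lemma}

\begin{proof}
By $(\ast_k)$, for every integer vector $\mu$ with $\|\mu\|_\infty\le\Delta$,
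\begin{equation}\label{eq:short}
M\mu=0\iff\sum_i\mu_ia_i=0 .
\end{equation}
In particular, $M_i=0$ exactly when $a_i=0$, and $M_i=\pm M_j$ exactly when $a_i=\pm a_j$. Since $\psi$ is odd, $\mathcal S$ records precisely the zeros and the signed repetitions among the $\psi$ gates.

The exponent vectors of two monomials of $P$, restricted to the exponential gates, differ by a vector to which \eqref{eq:short} applies. They therefore give the same exponent $u\in U$ exactly when they give the same power of $T$.

Evaluation sends each monomial of $P$ to zero or, up to sign, to a member of the independent family of Lemma~\ref{lem:mono}. The substitution sends it to zero or, up to sign, to a Laurent monomial. We have shown that the two maps kill the same monomials and merge the same monomials with the same signs. The lemma follows.
\end{proof}

\subsection{Finding the short relations}

For $i\le k+1$, let
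\[
b_i=\mathcal S\Big(P_i\prod_{j\le k+1,\ j\ne i}Q_j\Big).
\]
Any linear combination of the polynomials in parentheses has degree at most $\Delta$, however large its coefficients. Lemma~\ref{lem:faithful} therefore gives, for \emph{all} $\mu\in\Z^{k+1}$,
\begin{equation}\label{eq:transfer}
\sum_i\mu_ia_i=0\iff\sum_i\mu_ib_i=0 .
\end{equation}

Choose a uniformly random $N$-bit prime $p$. Give the variables $X,T,Z$ independent uniform values in $\mathbb F_p^\times$, and compute the values $\bar b_i$ of the $b_i$. Repeated squaring does this in time polynomial in $s$ and $N$. Form the full-rank lattice
\[
\Gamma=\Big\{\mu\in\Z^{k+1}:\ \sum_i\mu_i\bar b_i\equiv0\pmod p\Big\}.
\]
By \eqref{eq:transfer}, it contains every integer relation.

Let $\mu$ be an integer vector of length at most $B$ that is not a relation. Then $\sum_i\mu_ib_i$ has a nonzero integer coefficient of absolute value at most $(s+1)B2^\Delta$. This coefficient has at most $2^{O(s)}$ prime divisors, whereas there are $\Omega(2^N/N)$ primes with $N$ bits. After multiplication by a monomial, $\sum_i\mu_ib_i$ is a polynomial of degree at most $2^{\mathrm{poly}(s)}$. The Schwartz--Zippel lemma \cite{Sch} gives
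\[
\Pr[\mu\in\Gamma]\le N\,2^{\mathrm{poly}(s)-N}.
\]
There are at most $(2B+1)^{s+1}=2^{O(s^2)}$ such vectors. Taking $N$ to be a sufficiently large fixed polynomial in $s$, we obtain, except with probability $1/(10(s+1))$, that
\begin{equation}\label{eq:good}
\text{every vector of $\Gamma$ of length at most $B$ is a relation.}
\end{equation}

Now compute an LLL-reduced basis $g_1,\dots,g_{k+1}$ of $\Gamma$. This takes polynomial time, and the Gram--Schmidt vectors $g_j^*$ satisfy $\|g_i\|\le2^{(j-1)/2}\|g_j^*\|$ for $i\le j$ \cite{LLL}. Let $j_0$ be the largest index with $\|g_{j_0}^*\|\le R$, or $0$ if there is none. Set
\[
V_{k+1}=\operatorname{span}_\Q(g_1,\dots,g_{j_0}).
\]
These generators have length at most $B$, so they are relations by \eqref{eq:good}. Conversely, a nonzero short relation is a vector of $\Gamma$ of length at most $R$. If $g_j$ is the last basis vector in its expansion, its length is at least $\|g_j^*\|$, and hence $j\le j_0$. This proves $(\ast_{k+1})$.

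The bounds $\Delta$, $B$ and $N$ are the same at all $n+1\le s+1$ stages. The algorithm thus runs in polynomial time, and \eqref{eq:good} fails at some stage with probability at most $1/10$. Primes and field elements are drawn by rejection sampling. Stopping after polynomially many trials adds at most $1/10$ to the error. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\paragraph{Part (a).}
Subtract the affine function from $\sigma$, make a rational affine change of variable, and change the sign if necessary. This gives a function $g$, computed by one unit and a skip connection, such that $g=0$ on $(-\infty,0]$ and $M=\max_{[0,1]}g>0$. Let $z^*\in(0,1]$ attain this maximum.

For a graph on $\{1,\dots,d\}$ with nonempty edge set $E$ and maximum cut size $c$, put
\[
S(x)=\sum_{\{i,j\}\in E}\big[g(x_i-x_j-1)+g(x_j-x_i-1)\big].
\]
On $\mathcal X$, each bracket is at most $M$, and it vanishes unless $x_i$ and $x_j$ have opposite signs. Hence $S\le Mc$. Equality holds at the point with coordinates $\pm(1+z^*)/2$ that encodes a maximum cut. Also $S(0)=0$.

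For some constant $0<\gamma<1$, it is NP-hard to distinguish $c\ge k$ from $c\le\gamma k$, given the graph and an integer $k\ge1$ \cite{Has}. Fix rational numbers $M'\in(\gamma M,M)$ and $C\ge1/(M-M')$, and let
\[
f=g\big(C(S-M'k)\big).
\]
This is a proper rational network with two hidden layers. If $c\le\gamma k$, the outer argument is always negative and $f=0$. If $c\ge k$, the argument takes a negative value and a value at least $1$. It then takes the value $z^*$, so $f\ne0$.

\paragraph{Part (b), softplus.}
Represent each gate of a PIT instance as $P-Q$, where $P$ and $Q$ are nonzero polynomials with nonnegative coefficients. Use a fresh variable $z$ at each gate. A variable or the constant $1$, denoted $a$, is represented by $(a+z,\,z)$. Negation swaps the pair. Sums and products are represented by
\[
\big((P_1+z)+P_2,\ (Q_1+z)+Q_2\big)
\]
and
\[
\big((P_1P_2+z)+Q_1Q_2,\ (P_1Q_2+z)+Q_1P_2\big).
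\]

Substitute $e^{x_i}$ for the $i$th variable, including the fresh ones. A softplus network computes the logarithms of all these polynomials, because
\[
\log(AB)=\log A+\log B,\qquad\log(A+B)=\log A+\sigma(\log B-\log A).
\]
In each addition exactly one summand depends on the fresh variable, so the network is proper. Its output $\log P-\log Q$ vanishes on $\mathcal X$ exactly when the given polynomial is zero.

\paragraph{Part (b), SwiGLU.}
Homogenize the PIT instance. Replace the constant $1$ by a new variable. At each sum or difference, multiply the operand of lower formal degree by a power of that variable, computed by repeated squaring. The new circuit has polynomial size, has no constants, and is zero exactly when the old one is. Its products can be implemented without biases by
\[
ab=\mathrm{SiLU}(a)\,b-\mathrm{SiLU}(-a)\,b .
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:gen}}\label{app:gen}

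Write $z_+=\max(z,0)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\varphi(z)=\varphi'(0)z+\int_0^\infty\big[\varphi''(b)(z-b)_++\varphi''(-b)(-z-b)_+\big]\,\dd b .
\end{equation}
In particular $|\varphi(z)|\le\Lambda|z|$, and induction in \eqref{eq:norm} shows that $\sup_{\mathcal X}|f|\le\|f\|_\sigma$.

Let $B_L$ be the unit ball of $\|\cdot\|_\sigma$ in $\Net_L$. For fixed $x^{(1)},\dots,x^{(n)}\in\mathcal X$ and independent uniform signs $\epsilon_i$, put
\[
r_L=\mathbb E\sup_{f\in B_L}\Big|\frac1n\sum_i\epsilon_if(x^{(i)})\Big| .
\]
The maximal inequality for $2d+2$ sub-Gaussian variables gives $r_0\le\sqrt{2\ln(2d+2)/n}$.

Every $f\in B_{L+1}$ is an absolutely convex combination of elements of $B_0$ and functions $\varphi(u)/(4\Lambda\|u\|_\sigma)$ with $0\neq u\in\Net_L$. Put $g=u/\|u\|_\sigma\in B_L$. By \eqref{eq:taylor}, the function $\varphi(u)/(\Lambda\|u\|_\sigma)$ is a signed mixture, of total mass at most one, of $g$ and functions $(\pm g-b)_+$ with $b\ge0$. Those with $b>1$ vanish on $\mathcal X$.

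By the contraction inequality \cite[Theorem 4.12]{LT}, the class $\{(g-b)_+:g\in B_L,\ 0\le b\le1\}$ has complexity at most $2(r_L+n^{-1/2})$. Therefore
\[
r_{L+1}\le r_0+\tfrac14\big(3r_L+2n^{-1/2}\big).
\]
By induction, for every $L$,
\[
r_L\le4r_0+2n^{-1/2}\le6\sqrt{\frac{2\ln(2d+2)}{n}} .
\]
Monotone convergence extends this bound to the unit ball of $\Net$.

For a class of Rademacher complexity at most $r$ and a $K$-Lipschitz loss in $[0,1]$, symmetrization, contraction and McDiarmid's inequality give
\[
\sup_f\big(\mathcal R(f)-\hat{\mathcal R}(f)\big)\le2Kr+\sqrt{\frac{\ln(1/\delta)}{2n}}
\]
with probability at least $1-\delta$ (see \cite{BM,LT}). Applying this to the ball of radius $A$ proves the proposition. \qed

\end{document}
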